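# Gradient-Free Minimax Optimization with a Low-Dimensional Adversary: Variance Reduction and Optimal Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust learning often minimizes the worst weighted average of a few expected losses. We determine, up to logarithmic factors, the number of stochastic queries needed to find an $\epsilon$-stationary point of this problem, for every fixed number $n\ge2$ of smooth nonconvex losses on $\mathbb R^d$. With function values alone, it is
$$\tilde\Theta\big(d\epsilon^{-4}+d^{\frac2{n+1}}\epsilon^{-5+\frac4{n+1}}\big).$$
If the samples are smooth on average, it is
$$\tilde\Theta\big(d\epsilon^{-3}+\epsilon^{-4}+d^{\frac2{n+1}}\epsilon^{-5+\frac8{n+1}}\big).$$
With stochastic gradients, both formulas hold with $d$ replaced by $1$. The best known rate, $\epsilon^{-5}$, is therefore suboptimal for every fixed $n$. The optimal exponent of $1/\epsilon$ is $4$ exactly when $n\le3$ in the first model and $n\le7$ in the second. Our algorithm searches over possible values of the losses and measures them accurately only at the end. The lower bounds allow randomization and unlimited sample reuse, and need only polylogarithmic dimension.

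## 1 Introduction

Group distributionally robust optimization (DRO), fair learning and penalty methods for expectation constraints lead to the minimax problem
$$\min_{x\in\mathbb R^d}\Big\{\Phi(x)\triangleq\max_{y\in\mathcal Y}\sum_{i=1}^ny_if_i(x)-r(y)\Big\},\qquad f_i(x)=\mathbb E[F_i(x;\xi)].\tag{1}$$
The losses $f_i$ are smooth, nonconvex and accessible only through samples. The set $\mathcal Y$ is a known nonempty closed convex subset of the probability simplex, and $r$ is a known continuous convex function. Any problem whose coupling is affine in a bounded $(n-1)$-dimensional dual variable takes this form after its dual domain is enclosed in a simplex. Often $d$ is large and $n$ is small.

Xu, Wang, Liang and Poor (2020) introduced variance reduction into gradient-free minimax optimization and tested it on a finite-sum instance of (1). For strongly concave problems with condition number $\kappa$, their method ZO-VRGDA uses $O((d+n)\kappa^3\epsilon^{-3})$ values. This guarantee deteriorates as the regularizer weakens, and approximating the worst loss $\max_if_i$ requires $\kappa$ of order $\epsilon^{-2}$. The best rate we know that is free of $\kappa$ is $O(\epsilon^{-5})$, even with gradients.

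**Table 1.** Query complexity for fixed $n$.

| Method | Oracle | Averaged smoothness | Queries |
|---|---|---|---|
| Xu et al. (2020), strongly concave only | values | yes | $O(d\kappa^3\epsilon^{-3})$ |
| Rafique et al. (2018); X. Zhang et al. (2022) | gradients | no | $\tilde O(\epsilon^{-6})$ |
| Tran-Dinh et al. (2020); Zhang and Xiao (2022) | gradients | yes | $O(\epsilon^{-5})$ |
| Theorems 1 and 3 | values | no | $\tilde\Theta(d\epsilon^{-4}+d^{\frac2{n+1}}\epsilon^{-5+\frac4{n+1}})$ |
| Theorems 2 and 3 | values | yes | $\tilde\Theta(d\epsilon^{-3}+\epsilon^{-4}+d^{\frac2{n+1}}\epsilon^{-5+\frac8{n+1}})$ |
| Theorems 1 and 3 | gradients | no | $\tilde\Theta(\epsilon^{-4}+\epsilon^{-5+\frac4{n+1}})$ |
| Theorems 2 and 3 | gradients | yes | $\tilde\Theta(\epsilon^{-4}+\epsilon^{-5+\frac8{n+1}})$ |

The cost $\epsilon^{-5}$ comes from identifying the active losses. A descent step gains about $\epsilon^2$, so existing methods track all losses to accuracy $\epsilon^2$ throughout the run. This raises the following question.

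- *When the maximizing player has few variables, is such accurate tracking necessary, and what is the best query complexity that does not depend on a condition number?*

### 1.1 Main Contributions

We show that accurate tracking is unnecessary. Our zeroth-order variance-reduced search (ZO-VRS) descends using guesses for the loss values. It either decreases the true objective substantially, or produces a family of candidates that contains a stationary point whichever guess is correct. Accurate measurements are needed only in the second case, which ends the run.

We prove matching lower bounds for both oracles, with and without averaged smoothness. The optimal exponents of $1/\epsilon$ are as follows.

| $n$ | 2, 3 | 4 | 5 | 7 | 8 | 15 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Bounded moments | 4 | 21/5 | 13/3 | 9/2 | 41/9 | 19/4 | 5 |
| With averaged smoothness | 4 | 4 | 4 | 4 | 37/9 | 9/2 | 5 |

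Under bounded moments, the maximum of three expected losses thus has the same rate as a single loss, while the maximum of four is polynomially harder. Above the thresholds, the absence of gradients costs only $d^{2/(n+1)}$ in the leading term, rather than the usual factor $d$.

### 1.2 Related Work

*Gradient-free minimax optimization* was studied by Liu et al. (2019), Wang et al. (2020) and Xu et al. (2020). Davar and Grapiglia (2024) treat finite maxima with exact values. Our elementary step is a standard trust-region step of the kind they use.

For *stochastic nonconvex-concave problems*, Wu, Gu and Yang (2026) prove an $\Omega(\epsilon^{-6})$ bound for zero-respecting algorithms. Song and Xu (2026) and S. Zhang et al. (2026) give lower bounds under averaged smoothness. These results do not restrict the dual dimension. The closest upper bounds are those of Tran-Dinh et al. (2020) and Zhang and Xiao (2022). They track values through their increments, following SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). We also estimate increments, but let their errors grow far beyond $\epsilon^2$.

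For *low-dimensional minimization*, Vavasis (1993) and Bubeck and Mikulincer (2020) trap a stationary point in a region of the domain. Our search has a similar purpose, but runs in the space of loss values, so $d$ is unrestricted.

Our *lower bounds* use sequentially hidden random directions, following Carmon et al. (2020) and Arjevani et al. (2023). Xia and Yuan (2026) obtain zeroth-order bounds by placing a direction-estimation task between successive stages and simulating the oracle. We use both ideas. Multiscale hidden paths appear in the fixed-dimensional bounds of Ou, Paudice and Wang (2026). We construct our own path and prove all the properties we need.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $f=(f_1,\dots,f_n)$, and $m=n-1$. Let
$$h(u)=\max_{y\in\mathcal Y}\ \langle y,u\rangle-r(y),\qquad \|u\|_\circ=\max_{i<n}|u_i-u_n|,$$
so that $\Phi=h\circ f$. Constants may depend on $n$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants.

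## 2 Preliminaries

### 2.1 Oracles and Estimators

A query specifies a point $x$ and a sample $\xi$, which is either fresh or previously used. The *value oracle* returns $F(x;\xi)\in\mathbb R^n$. The *gradient oracle* also returns the Jacobian $\nabla F(x;\xi)$. We put $g=d$ for the value oracle and $g=1$ for the gradient oracle.

We use three estimators. Each takes a median of means over fresh samples and aims at error at most $\delta$ in every entry or row.

- $\mathrm{Value}(x,\delta)$ estimates $f(x)$ from $F(x;\xi)$.
- $\mathrm{Diff}(x,z,\delta)$ estimates $f(z)-f(x)$ from $F(z;\xi)-F(x;\xi)$.
- $\mathrm{Jac}(x,\delta)$ estimates $\nabla f(x)$ from $\nabla F(x;\xi)$. With the value oracle it instead uses $\frac d{2\tau}(F(x+\tau\theta;\xi)-F(x-\tau\theta;\xi))\theta^\top$, where $\theta$ is uniform on the unit sphere and $\tau$ is small.

### 2.2 Technical Assumptions

**Assumption 1.** The initial point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.

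**Assumption 2.** Every $\nabla f_i$ is $\ell$-Lipschitz.

**Assumption 3.** Every $F_i(\cdot;\xi)$ is continuously differentiable. For all $x$, we have $\mathbb E\nabla F_i(x;\xi)=\nabla f_i(x)$, $\operatorname{Var}F_i(x;\xi)\le\sigma^2$ and $\mathbb E\|\nabla F_i(x;\xi)\|^2\le G^2$.

The last assumption is the averaged smoothness used by Xu et al. (2020). We impose it only where stated.

**Assumption 4.** $\mathbb E\|\nabla F_i(x;\xi)-\nabla F_i(z;\xi)\|^2\le\ell^2\|x-z\|^2$ for all $i,x,z$.

The function $\Phi+\ell\|\cdot-z\|^2$ is $\ell$-strongly convex. Denote its minimizer by $\operatorname{prox}(z)$.

**Definition 1.** A point $z$ is *$\epsilon$-stationary* if $2\ell\|z-\operatorname{prox}(z)\|\le\epsilon$.

This is the usual Moreau-envelope criterion. It is equivalent, up to constants, to a small prox-linear step (Drusvyatskiy and Paquette, 2019). For differentiable $\Phi$, it follows from $\|\nabla\Phi(z)\|\le\epsilon/2$.

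Throughout, let
$$T=\frac{\ell\Delta}{\epsilon^2},\qquad D=\frac{\sigma\ell}{G\epsilon},\qquad L=\log(2+d+T+D+G/\epsilon).$$
We assume $T\ge1$, $G\ge\epsilon$ and $\sigma>0$. A tilde hides powers of $L$.

**Lemma 1.** *Under Assumptions 2 and 3, the three estimators have error at most $\delta$ with probability $1-p$ after $O(\log(1/p))$ times the following numbers of queries, respectively:*
$$1+\sigma^2/\delta^2,\qquad 1+G^2\|z-x\|^2/\delta^2,\qquad 1+gG^2/\delta^2 .$$

## 3 ZO-VRS: Zeroth-Order Variance-Reduced Search

Rescale the variables and values so that $\ell=1$ and $\epsilon=7$. Given $K=2^J$ with $J\ge1$, set
$$\omega=\frac1{40J},\qquad R_j=\omega2^j\Big(2-\frac jJ\Big),\qquad \delta_j=\frac{\omega2^j}{8J},\qquad B=J+\Big\lceil\frac D{K^2}\Big\rceil .$$
We use the *long schedule* $P_j=B4^j$. Under Assumption 4 we also use the *short schedule* $P_j=J2^j$.

A call $\mathrm{Search}_j(x,u)$ receives an *anchor* $x$ and a *guess* $u$ for $f(x)$. It returns a point, the number $\gamma$ of steps leading to that point, and a flag. We call $\gamma$ the *length* of the call.

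**Algorithm 1: ZO-VRS**

1. Set $x=x_0$.
2. Set $u=\mathrm{Value}(x,R_J/2)$ and make the *root call* $(z,\gamma,\text{flag})=\mathrm{Search}_J(x,u)$.
3. If the flag is *moved*, set $x=z$ and return to line 2.
4. Otherwise start from this root call and do the following for $j=J,\dots,1$:
   - With $(x,u)$ the arguments of the current call, compute $\hat e=u-\mathrm{Value}(x,\delta_j)$.
   - Choose the shift $b$ of Algorithm 2 whose entries $b_i$, $i<n$, have the signs of $\hat e_i-\hat e_n$.
   - Pass to the recorded child that returned *stuck* for $b$.
5. Output the point returned by the level-0 call reached.

**Algorithm 2: $\mathrm{Search}_j(x,u)$ for $j\ge1$**

1. Set $z=x$ and $\gamma=0$.
2. For each shift $b\in\{\pm R_j/2\}^m\times\{0\}$, repeat the following until a child returns *stuck*:
   - Call the child $(z',\gamma',\text{flag})=\mathrm{Search}_{j-1}\big(z,\ u+\mathrm{Diff}(x,z,\delta_j)-b\big)$.
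   - If $\gamma'\ge2^{j-1}$, *accept* it: set $z=z'$ and $\gamma=\gamma+\gamma'$. Otherwise *reject* it and keep $z,\gamma$.
   - If $\gamma\ge P_j$, return $(z,\gamma,\textit{moved})$.
3. Return $(z,\gamma,\textit{stuck})$.

**Algorithm 3: $\mathrm{Search}_0(x,u)$**

1. Set $z_0=x$. For $t=0,\dots,P_0-1$:
   - Split $[0,t]$ into at most $1+\log_2P_0$ dyadic intervals. Let $\hat u$ be $u$ plus their stored increments.
   - Set $A=\mathrm{Jac}(z_t,1/4)$, and let $s$ minimize $h(\hat u+As)$ over $\|s\|\le1$.
   - If $h(\hat u)-h(\hat u+As)<2$, return $(z_t,t,\textit{stuck})$.
   - Set $z_{t+1}=z_t+s$. For each dyadic interval $[t',t+1]$, store the increment $\mathrm{Diff}(z_{t'},z_{t+1},1/(8+8\log_2P_0))$.
2. Return $(z_{P_0},P_0,\textit{moved})$.

The design has three parts.

(a) A level-$j$ call handles all errors $u-f(x)$ in a box of radius $R_j$, which it divides into $2^m$ smaller boxes. The box has dimension $m=n-1$ because a common shift of the losses changes no decision.

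(b) Descent under a wrong guess may be illusory. The acceptance test keeps a move only if its gain exceeds the discrepancy between the child's guess and the parent's.

(c) The radius halves and the target length is divided by four at each level. Estimating increments then costs the same per step at every level.

## 4 Convergence Analysis of ZO-VRS

### 4.1 Main Results

**Theorem 1.** *Fix $n\ge2$ and suppose Assumptions 1–3 hold. With the parameters of Appendix B, ZO-VRS returns an $\epsilon$-stationary point with probability at least $9/10$ after $\tilde O(\mathcal Q_1)$ queries, where*
$$\mathcal Q_1=\frac{\ell\Delta G^2}{\epsilon^4}\Big[g+g^{\frac2{n+1}}\Big(\frac{\sigma\ell}{G\epsilon}\Big)^{\frac{n-3}{n+1}}\Big]+\frac{\sigma^2\ell^2}{\epsilon^4}.$$

This algorithm evaluates each sample at most twice. With gradients, one evaluation suffices, since $\mathrm{Diff}$ can use a directional derivative at a uniform point of the segment.

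**Theorem 2.** *Fix $n\ge2$ and $\ell,G,\sigma,\Delta$, and suppose Assumptions 1–4 hold. The variant of ZO-VRS in Appendix C returns an $\epsilon$-stationary point with probability at least $9/10$ after $\tilde O(\mathcal Q_2)$ queries, where*
$$\mathcal Q_2=g\epsilon^{-3}+\epsilon^{-4}+g^{\frac2{n+1}}\epsilon^{-5+\frac8{n+1}}.$$

Every term in both bounds is necessary.

**Theorem 3.** *Fix $n\ge2$ and let $\Phi=\max_if_i$. Suppose a randomized algorithm makes at most $Q$ queries and returns an $\epsilon$-stationary point with probability at least $2/3$ on every instance of the stated class.*

*(a) For the class given by Assumptions 1–3, if $\min\{d,T,D,G/\epsilon\}\ge CL^{10}$, then $Q=\tilde\Omega(\mathcal Q_1)$.*

*(b) For the class given by Assumptions 1–4 with $\ell,G,\sigma,\Delta$ fixed, if $\min\{d,1/\epsilon\}\ge CL^{10}$, then $Q=\tilde\Omega(\mathcal Q_2)$.*

A regularizer bounded by $\epsilon^2/(8\ell)$ moves $\operatorname{prox}(z)$ by at most $\epsilon/(2\ell)$, by strong convexity. Theorem 3 therefore also applies to any guarantee for strongly concave problems that is uniform in $\kappa$. In particular, for problem (1) under Assumptions 1–4 and Definition 1, the rate $d\epsilon^{-3}$ of ZO-VRGDA can be made independent of $\kappa$ exactly when $d\gtrsim\epsilon^{-\max\{1,\,2(n-3)/(n-1)\}}$, up to logarithms.

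### 4.2 Outline of Technical Proof

**Step 1: descent or a certificate.** A guess with error $e$ defines a shifted objective $\Phi_e=h(f+e)$. Every call decreases its own shifted objective in proportion to its length, so a root call that moves decreases $\Phi$. A stuck root call contains a stuck level-0 call with an accurate guess. That call has stopped at a stationary point.

**Step 2: the cost of search.** Measure cost in units of $G^2/\epsilon^2$ queries. A root call that moves takes about $D$ steps. Its guess and increments cost $D^2/K^2$, and the search over guesses costs $gK^m$. Balancing these gives Theorem 1. There are about $(K/2^j)^m$ rejected paths of length up to $2^j$, and the increments on each cost up to $4^j$. Their total is affordable because $m\ge2$. Averaged smoothness lowers the cost of testing one guess from $gG^2/\epsilon^2$ queries to $g$, which gives Theorem 2.

**Step 3: the same balance is necessary.** We place a gate every $D$ steps along a hidden descent path. The gate lies where all $n$ losses are equal, in one of $K^m$ cells. An algorithm must either locate this cell by measuring the losses or search the cells. The location changes slowly enough that derivatives are no more informative about it than values.

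## 5 Conclusion

For a fixed number of expected losses, the optimal query complexity comes from balancing measurement of the losses against search over their possible values. Our results concern query counts and affine coupling, and the constants in the upper bounds are exponential in $n$. The optimal rate for general concave dependence on a low-dimensional dual variable remains open.

# Supplementary Materials

## A Technical Lemmas

### A.1 Proof of Lemma 1

We use the following standard fact (Nemirovski and Yudin, 1983). If $\mathbb E\|X-\mathbb EX\|^2\le v^2$, then a median of means of $O((1+v^2/\delta^2)\log(1/p))$ independent copies is within $\delta$ of $\mathbb EX$ with probability $1-p$.

This handles $\mathrm{Value}$, and $\mathrm{Jac}$ with the gradient oracle. Integration along a segment gives $\mathbb E(F_i(z;\xi)-F_i(x;\xi))^2\le G^2\|z-x\|^2$, which handles $\mathrm{Diff}$.

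For the two-point estimator (cf. Shamir, 2017), take $\tau=\delta/(2\ell)$. The mean of row $i$ is the average of $\nabla f_i$ over a ball of radius $\tau$, so its bias is at most $\delta/2$. The function $\Theta(\theta)=(F_i(x+\tau\theta;\xi)-F_i(x-\tau\theta;\xi))/(2\tau)$ is odd. The Poincaré inequality on the sphere therefore gives $\mathbb E\Theta^2\le G^2/(d-1)$, and the row has second moment at most $2dG^2$. For $d=1$, use the segment bound. ∎

### A.2 Useful Properties of the Search

In the rest of Appendices A–C, $\ell=1$ and $\epsilon=7$. We may assume $m\ge2$, by adding a duplicate loss of weight zero when $n=2$. The bounds for $n=3$ imply those for $n=2$.

Stop the algorithm if it exceeds the claimed budget $Q$, and give each estimate failure probability $1/(10Q)$. With probability at least $9/10$, all estimates are accurate. We work on this event and show that the budget is not exceeded.

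The *error* of a call is $e=u-f(x)$, and $\Phi_e(z)=h(f(z)+e)$. Since $h(v+e)-h(v)\in[\min_ie_i,\max_ie_i]$, we have
$$\big|[\Phi_e(x)-\Phi_e(z)]-[\Phi_{e'}(x)-\Phi_{e'}(z)]\big|\le2\|e-e'\|_\circ.\tag{2}$$
The parameters satisfy $R_{j-1}=R_j/2+4\delta_j\le\omega2^j$. If a level-$j$ call has error $e$, its child with shift $b$ thus has an error $e'$ satisfying
$$\|e'-(e-b)\|_\circ\le2\delta_j,\qquad\|e'-e\|_\circ\le\omega2^j.\tag{3}$$
The *path* of a level-0 call consists of its steps. The path of any other call is the concatenation of the paths of its accepted children.

**Lemma 2.** *A level-$j$ call with anchor $x$ and error $e$ returns $z,\gamma$ with*
$$\|z-x\|\le\gamma,\qquad\Phi_e(x)-\Phi_e(z)\ge(1-4\omega j)\gamma.$$

*Proof.* The path has $\gamma$ steps of norm at most one.

At level 0, we have $\|\hat u-f(z_t)-e\|_\infty\le1/8$. For every $\|s\|\le1$, the predicted decrease $h(\hat u)-h(\hat u+As)$ therefore differs from $\Phi_e(z_t)-\Phi_e(z_t+s)$ by at most
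$$2\cdot\tfrac18+\tfrac14+\tfrac12=1.\tag{4}$$
Each step thus decreases $\Phi_e$ by at least one.

At level $j$, induction, (2) and (3) show that an accepted child decreases $\Phi_e$ by at least $(1-4\omega(j-1))\gamma'-2\omega2^j$. This is at least $(1-4\omega j)\gamma'$ because $\gamma'\ge2^{j-1}$. Sum over the accepted children. ∎

**Lemma 3.** *The root calls of length at least $K$ have total length at most $2\Delta$. The output of Algorithm 1 is $7$-stationary.*

*Proof.* A root call has $\|e\|_\circ\le R_J=\omega K$. If $\gamma\ge K$, Lemma 2 and (2) show that it decreases $\Phi$ by at least $0.9\gamma-2\omega K\ge\gamma/2$. This proves the first claim.

Suppose line 4 has reached a stuck level-$j$ call with $\|e\|_\circ\le R_j$. The sign of $b_i$ can differ from that of $e_i-e_n$ only if $|e_i-e_n|\le2\delta_j$. Hence $\|e-b\|_\circ\le R_j/2+2\delta_j$. A stuck call has a stuck child for every shift, and by (3) the chosen child has error at most $R_{j-1}$.

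The final level-0 call therefore has error at most $R_0=2\omega$. By its stopping test, (4) and (2), its output $z$ satisfies $\Phi(z)-\Phi(z+s)\le4$ whenever $\|s\|\le1$.

Let $R=\|z-\operatorname{prox}(z)\|$ and suppose $R\ge1$. By strong convexity, a unit step from $z$ toward $\operatorname{prox}(z)$ decreases $\Phi+\|\cdot-z\|^2$ by at least $R-1/2$. This decrease is also at most $4-1$. Thus $2R\le7$. ∎

**Lemma 4.** *Suppose a level-$k$ call and all its descendants use the same schedule, long or short. Its length is at most $2P_k$, and it contains $O(J2^{(k-j)m})$ calls of level $j$.*

*Proof.* Both schedules satisfy
$$P_j\ge2^j,\qquad2\le P_j/P_{j-1}\le4,\qquad\sum_{j<J}2^j/P_j\le2.$$
The length bound follows by induction from $P_j+2P_{j-1}\le2P_j$.

Let $N_j$ and $S_j$ be the number and total length of the level-$j$ calls. A call has at most $2^m$ stuck children, and every child that moves is accepted. Therefore
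$$N_{j-1}\le2^mN_j+S_j/P_{j-1},\qquad S_{j-1}\le S_j+2^{m+j-1}N_j.\tag{5}$$
Put $Z_j=\max_{j\le i\le k}2^{im}N_i$. As $m\ge2$, the second inequality gives
$$S_j\le2P_k+Z_j\sum_{i>j}2^{-(i-1)(m-1)}\le2P_k+2^{1-j(m-1)}Z_j.$$
Substitute this into the first inequality. Since $2^{jm}/P_j$ is nondecreasing in $j$,
$$Z_{j-1}\le(1+2^{j-1}/P_{j-1})Z_j+2\cdot2^{km}.$$
Finally $Z_k=2^{km}$, so $Z_0\le\exp(2)(2J+1)2^{km}$. ∎

## B Proof of Theorem 1

Replace $D$ by $\max\{D,\sqrt g\}$, which changes the claimed bound by at most a constant factor. Let $K\ge2$ be the smallest power of two with $gK^{m+2}\ge D^2$. Then $gK^m\asymp D^2/K^2$. Use the long schedule, and define
$$\varphi(\gamma)=\gamma\,(g+\min\{\gamma,B\}).$$
This function is superadditive because $\varphi(\gamma)/\gamma$ is nondecreasing.

**One call.** Excluding its children, a call of length $\gamma$ costs $\tilde O(G^2(g+\varphi(\gamma)))$.

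At level 0, there are at most $\gamma+1$ Jacobian estimates. The increments cost $\tilde O(G^2\sum_{2^i\le\gamma}(\gamma/2^i)4^i)=\tilde O(G^2\gamma^2)$, and $\gamma\le B$.

At level $j\ge1$, there are at most $2^m+4$ children. The increment for each costs $\tilde O(1+G^2\gamma^2/4^j)$, and $\gamma\le2B4^j$.

**One root call.** Say that a call is *maximal* if it is the root or is rejected. Assign every call to its nearest maximal ancestor, possibly itself. At each level, the calls assigned to a given maximal call have total length at most its length. A rejected level-$j$ call has length less than $2^j$, and $\varphi(2^j)\le2g2^{jm}$. By superadditivity and Lemma 4,
$$\sum_{\text{calls}}\varphi(\gamma)\le(J+1)\Big(\varphi(\gamma_{\rm root})+\sum_jN_j\varphi(2^j)\Big)=\tilde O\big(\varphi(\gamma_{\rm root})+gK^m\big).$$
There are $\tilde O(K^m)$ calls, and the root guess costs $\tilde O(G^2D^2/K^2)$. The root call therefore costs
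$$\tilde O\big(G^2(D^2/K^2+\varphi(\gamma_{\rm root}))\big).$$
If $\gamma_{\rm root}<K$, the first term absorbs the second.

**The whole run.** Every root call except the last has length at least $BK^2\ge\max\{D,K\}$. By Lemma 3 there are $O(1+T/D)$ root calls. Line 4 costs $\tilde O(G^2D^2)$. The total is
$$\tilde O\big(G^2[T(g+D/K^2)+D^2]\big).$$
Since $D/K^2\le g^{2/(m+2)}D^{(m-2)/(m+2)}$, undoing the rescaling gives $\tilde O(\mathcal Q_1)$. ∎

## C Proof of Theorem 2

Let $E$ be the reciprocal of the original accuracy. After rescaling, $G,D\asymp E$ and $\sigma,\Delta\asymp E^2$. Choose a power of two $K\ge2$ with
$$K\asymp\max\big\{2,\ \min\{\sqrt E,\ (E^4/g)^{1/(m+2)}\}\big\}.$$
Then $BK^2=\tilde\Theta(E)$.

**Schedules.** Root calls are long. For each shift in a long call, the children alternate between short and long, starting with short. All descendants of a short call are short. Lemmas 2 and 3 still apply. A long call has $O(1)$ children, and its length is at most $2B4^j$ because $B\ge J$.

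Consider one root call. Every rejected long child immediately follows an accepted short sibling of greater length. Hence the long children of a call have total length at most the length of that call. It follows that, at every level,
$$\text{the long calls have total length at most }2BK^2.\tag{6}$$
The first inequality of (5), applied to long calls only, now gives $2^{(j-1)m}N_{j-1}\le2^{jm}N_j+2K^m$. Applying Lemma 4 to their short children shows that
$$\text{the total number of level-}j\text{ calls is }\tilde O((K/2^j)^m).\tag{7}$$

**Visited points.** For $\rho\ge1/8$, a set of visited points with pairwise distances greater than $\rho$ has size
$$\tilde O\big(1+E/\rho+(K/\rho)^m\big).\tag{8}$$
To see this, note that every visited point lies on the path of a maximal call. A rejected level-$j$ call has length less than $2^j$ and starts on the path of a maximal call of higher level.

For dyadic $\rho\ge4$, every visited point is thus within $\rho/4$ of the root path or of the path of a rejected call with $2^j\ge\rho/4$. By (7), these paths have a $\rho/4$-net of size (8). Each net point is within $\rho/2$ of at most one point of the separated set. For $\rho<4$, count all visited points using (7). The same argument bounds the diameter of the visited set by a known power of two $\bar\rho=\tilde O(E)$.

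**Jacobians.** Keep a list of points with Jacobian estimates at each dyadic scale $\rho\in[1/8,\bar\rho]$. At scale $\bar\rho$, store the root anchor and estimate its Jacobian directly.

A request for $z$ at scale $\rho$ returns a stored point within distance $\rho$, if one exists. Otherwise it requests $z$ at scale $2\rho$ and obtains some $\bar z$. It then estimates $\nabla f(z)-\nabla f(\bar z)$, adds this to the estimate at $\bar z$, and stores and returns $z$. The difference is estimated from $\nabla F(z;\xi)-\nabla F(\bar z;\xi)$, whose rows have second moment at most $4\rho^2$.

With the value oracle, replace each sample Jacobian by coordinate differences, using $d+1$ values. By Assumption 4, a step $\tau$ causes $L^2$ error at most $\tau\sqrt d/2$, which is negligible for small $\tau$.

There are $O(L)$ scales. All stored Jacobians can therefore be given any prescribed inverse-polylogarithmic accuracy at cost $\tilde O(g\rho^2)$ per point of scale $\rho$. By (8), the total is $\tilde O(gE^2+gK^m)$. A request at scale $1/8$ implements $\mathrm{Jac}(z,1/4)$.

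**Increments.** Long calls use the original $\mathrm{Diff}$. As in Appendix B, the increments of such a call cost $\tilde O(1+G^2B\gamma)$. By (6) and (7), their total is $\tilde O(K^m+E^4/K^2)$.

A short level-$j$ call needs $\tilde O(1)$ increments, over distances $\tilde O(2^j)$ and with tolerances $\tilde\Omega(2^j)$. To estimate $f(z)-f(x)$, request a stored point $\bar x$ within $1/8$ of $x$. Its Jacobian estimate gives $\nabla f(\bar x)(z-x)$ to half the tolerance. Estimate the remainder from
$$F(z;\xi)-F(x;\xi)-\nabla F(\bar x;\xi)(z-x).$$
Each entry has second moment at most $(\|z-x\|+1)^2\|z-x\|^2$. With the value oracle, two further values approximate the directional derivative to arbitrary accuracy. The cost is thus $\tilde O(4^j)$ per call, and $\tilde O(K^m)$ in total by (7).

**The whole run.** There are $O(E)$ root calls. Each costs $\tilde O(gE^2+gK^m+E^4/K^2)$, including its guess. Line 4 costs $\tilde O(E^4)$. Substituting $K$ gives $\tilde O(\mathcal Q_2)$. ∎

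## D Proof of Theorem 3

### D.1 A Hidden Descent Path

Let $\phi(t)=1$ for $t\le1$, $\phi(t)=\cos^2(\pi(t-1)/2)$ on $[1,2]$, and $\phi(t)=0$ for $t\ge2$. Its derivative is Lipschitz, and
$$\pi\min\{\phi,1-\phi\}\le|\phi'|\le2.\tag{9}$$
For $t\ge0$, let $\operatorname{hub}(t)=\int_0^t\min\{t',3\}\,dt'$.

**Stages.** Fix integers $0\le H_0<H$ and put $q=2^{H_0}$. Define sequences by $\mathcal S_0=(0)$ and
$$\mathcal S_j=(j,\mathcal S_{j-1},j)\ \text{ for }1\le j\le H_0,\qquad\mathcal S_j=(j,\mathcal S_{j-1},j,\mathcal S_{j-1},j)\ \text{ for }j>H_0.$$
Write $\mathcal S_H=(j_1,\dots,j_N)$, $\rho_t=2^{j_t}$ and $s_t=10\sum_{t'\le t}\rho_{t'}$. Adjacent radii $\rho_t$ differ by a factor of two. By induction, the sum of $10\rho_t$ over a copy of $\mathcal S_j$ is at most $30(j+1)2^j$. Let $t^+$ be the first index after $t$ with a higher level, when there is one.

**Keys.** The variable $v$ consists of three *registers* in $\mathbb R^{d_0}$ for each level. Index $t$ is the first, second or third occurrence of $j_t$ in its copy of $\mathcal S_{j_t}$, and uses the corresponding register $v_{(t)}$. For $t\ge2$, draw an independent *key* $k_t$ uniformly from the sphere of radius $\rho_t$, and set
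$$r_t=\|v_{(t)}-k_t\|/\rho_t,\qquad\psi_t=\phi(4r_t),\qquad\chi_t=(1+r_t^2)^{-1}.$$
Set $\psi_1=\chi_1=1$.

**Weights.** The weights are functions of a scalar $s$. Let $\lambda_t$ equal one on $[s_{t-1}+1,s_t-1]$, vanish outside $[s_{t-1}-1,s_t+1]$, and interpolate linearly. As an exception, let $\lambda_1=1$ on $(-\infty,s_1-1]$. With $\alpha=1/100$, define
$$\theta_t(s)=1-\phi\Big(\frac{s-s_{t-1}}{\rho_t}-4\Big),\qquad\eta_t(s)=\alpha\rho_t\,\phi\Big(\frac{|s-s_t|}{\rho_t}\Big),$$
$$\bar c_t=10\rho_t+\sum_{t':\,t'^+=t}\bar c_{t'},\qquad c_t(s)=\int_0^s\lambda_t+(\bar c_t-10\rho_t)\theta_t(s)-\bar c_t\theta_{t^+}(s).$$
Omit the last term when $t^+$ does not exist. Thus each key gains weight during its stage and later passes it to key $t^+$.

We have $\sum_tc_t=\sum_t\int_0^s\lambda_t$. Also $0\le c_t\le\bar c_t\le30(H+1)\rho_t$ for $t\ge2$, since $\bar c_t$ sums $10\rho_{t'}$ over part of one copy of $\mathcal S_{j_t}$. The functions $\eta_t$ have disjoint supports.

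Given a constant $\beta\ge1$ and *gate values* $\Gamma_t\in[0,1]$, define
$$U=\beta s-2\beta\sum_tc_t\psi_t-\sum_{t<N}\eta_t\big(\psi_t+\psi_{t+1}+\Gamma_t\psi_t\chi_{t+1}+\psi_{t+1}\chi_t\big)+\sum_{v'}\operatorname{hub}\big((\|v'\|-2^{j(v')})_+\big).$$
The last sum runs over the registers, and $j(v')$ is the level of $v'$.

Key $t$ enters $U$ only for $s\in(s_{t-1}-2\rho_{t-1},\ s_{t^+}-4\rho_{t^+})$, where the right endpoint is infinite at level $H$. If $t<t'$ share a register, then $t^+\le t'-1$, so their intervals are disjoint. Hence *each register has at most one active key at any $s$*.

At every point, $O(H)$ terms are active, and each has first and second derivatives $O(\beta H)$ almost everywhere. So $U$ and $\nabla U$ are $O(\beta H^2)$-Lipschitz. Moreover $U(0,0)=0$ and $U\ge-O(\beta H2^H)$.

**Lemma 5.** *Put $\varsigma=1/(400(H+1))$. Suppose that $|\partial_sU|\le\beta/4$ and $\|\nabla_vU\|\le\alpha\varsigma$ at $(s,v)$, and that $\Gamma_t=1$ whenever $|s-s_t|<1$. Then $\psi_N>0$.*

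*Proof.* Consider a register $v'$ of radius $\rho=2^{j(v')}$. Every term involving its active key $k$ has a gradient in $v'$ that is a nonnegative multiple of $v'-k$. The hub term contributes a nonnegative multiple of $v'$, and only when $\|v'\|\ge\rho=\|k\|$. In that case $\langle v',v'-k\rangle\ge0$.

If $\|v'\|>2\rho$, the radial derivative would be at least one. Hence $r_t\le3$ for all $t\ge2$. Moreover, in the unit direction of $v'-k$, every term has a nonnegative derivative, so each of these derivatives is at most $\alpha\varsigma$.

Suppose $t\ge2$ and $\lambda_t(s)>0$. If $s\le s_{t-1}+\rho_{t-1}$, then $\eta_{t-1}=\alpha\rho_{t-1}$. Otherwise $c_t\ge\rho_{t-1}$. In both cases $-\psi_t$ has coefficient at least $\alpha\rho_t/2$. By (9),
$$\psi_t\le\varsigma\quad\text{or}\quad\psi_t\ge1-\varsigma.\tag{10}$$
This also holds for $t=1$.

The terms containing $\eta_t$ contribute at most $8\alpha\le\beta/4$ to $|\partial_sU|$. Consequently
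$$\Sigma:=\sum_t\dot c_t\psi_t=\sum_t\lambda_t\psi_t+\sum_t\dot\theta_t\sum_{t'^+=t}\bar c_{t'}(\psi_t-\psi_{t'})\ \in\ [1/4,3/4].\tag{11}$$
Here $0\le\dot\theta_t\bar c_t\le60(H+1)$. Suppose $\psi_N=0$. There are three cases.

1. If $s\ge s_{N-1}+1$, then $\Sigma\le0$, contradicting (11).

2. If $|s-s_t|<1$ for some $t<N$, then $\Sigma$ is a convex combination of $\psi_t$ and $\psi_{t+1}$. By (10) and (11), one of them, say $\psi_{t'}$, is at most $\varsigma$, and the other exceeds $1/2$. Since $\Gamma_t=1$, the coefficient of $-\chi_{t'}$ is at least $\alpha\rho_{t'}/4$. Also $r_{t'}\in[1/4,3]$, where $2r/(1+r^2)^2\ge0.06$. This term has derivative at least $0.015\alpha>\alpha\varsigma$, a contradiction.

3. Otherwise $\lambda_t=1$ for one $t$, and only this index contributes to the outer sums on the right of (11). By (10), either $\Sigma\le61(H+1)\varsigma<1/4$ or $\Sigma\ge1-61(H+1)\varsigma>3/4$. This again contradicts (11). ∎

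### D.2 The Losses

There are $M=2^H/q$ indices $t_1<\dots<t_M$ of level zero. The times $\tau_p=s_{t_p}$ are at least $10q$ from each other and from zero. We place *gate $p$* at time $\tau_p$.

Write $x=(s,v,a,w)$ with $a\in\mathbb R^m$ and $w\in\mathbb R^{d_1}$. Take $d_1=\lfloor d/2\rfloor$ and $d_0=\lfloor d/(12(H+1))\rfloor$, leave the remaining coordinates unused, and let $x_0=0$.

Choose an integer $1\le K\le q$ and noise levels $S\ge0$ and $V\ge1$. Besides the keys, the instance contains independent hidden data
$$b_p\ \text{uniform on }\{1,\dots,K\}^m,\qquad u_{p,b}\sim N(0,I/d_1)\quad\text{for }b\in\{1,\dots,K\}^m.$$
We call the pair $(p,b)$ a *cell*. A sample $\xi$ consists of independent vectors $\zeta_p\sim N(0,S^2I_m)$ and $\zeta_{p,b}\sim N(0,V^2I/d_1)$.

Fix $\nu_1,\dots,\nu_n\in\mathbb R^m$ whose convex hull contains the ball of radius $100$ about the origin. Let
$$\Pi(w)=\frac w{\|w\|}\int_0^{\|w\|}\phi(t/3)\,dt.$$
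This map is the identity for $\|w\|\le3$. It is 1-Lipschitz, is bounded in norm by $5$, and has a Lipschitz derivative. In $U$, set
$$\Gamma_{t_p}=\phi(4\|a-b_p\|)\,\phi(4\|w-u_{p,b_p}\|),$$
and set the other gate values to one. The sample losses are
$$\begin{aligned}F_i(x;\xi)={}&U+\Big\langle\nu_i,\ a-\sum_p\phi(|s-\tau_p|/q)(b_p+\zeta_p)\Big\rangle+\operatorname{hub}(\|w\|)\\&-\sum_{p,b}\phi(|s-\tau_p|)\,\phi(4\|a-b\|)\,\langle u_{p,b}+\zeta_{p,b},\Pi(w)\rangle.\end{aligned}\tag{12}$$
Each of the two sums has at most one nonzero term at any point.

Call the instance *regular* if all $\|u_{p,b}\|\le2$. For such an instance, $|\partial_s(f_i-U)|\le2\sqrt m\max_i\|\nu_i\|+20$, because $K\le q$. Choose the constant $\beta$ so that this bound is at most $\beta/4-1$. Differentiating (12) shows that a regular instance satisfies
$$\begin{gathered}\Phi(0)-\inf\Phi\le CH2^H,\qquad\operatorname{Lip}(\nabla f_i)\le CH^2,\qquad\operatorname{Var}F_i\le C(S^2+V^2),\\ \mathbb E\|\nabla F_i\|^2\le C(H^4+S^2/q^2+V^2).\end{gathered}\tag{13}$$
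It also satisfies Assumption 4 with constant
$$C(H^2+S/q^2+V).\tag{14}$$
Indeed, two points involve at most two noise vectors of each kind. The corresponding terms have gradient Lipschitz constants $C\|\zeta_p\|/q^2$ and $C\|\zeta_{p,b}\|$.

**Lemma 6.** *On a regular instance, if $\Phi$ has a subgradient of norm at most $\alpha\varsigma$ at $x$, then $r_N<1/2$.*

*Proof.* The subgradient is a convex combination $\sum_iy_i\nabla f_i(x)$ over the active losses. Its $s$ and $v$ components give the two derivative conditions of Lemma 5. It remains to show that $\Gamma_{t_p}=1$ when $|s-\tau_p|<1$.

If $a\ne b_p$, every active loss has $\langle\nu_i,a-b_p\rangle\ge100\|a-b_p\|$. Hence $\|\sum_iy_i\nu_i\|\ge100$. All other contributions to the $a$ component have total norm at most $80+8\alpha$. So $a=b_p$.

The gate contributes at most $8\alpha$ to the $w$ component. If $\|w\|>3$, that component has norm at least $3-2-8\alpha$, which is impossible. Thus $\|w\|\le3$ and $\|w-u_{p,b_p}\|\le8\alpha+\alpha\varsigma<1/4$. Hence $\Gamma_{t_p}=1$. ∎

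### D.3 The Cost of Passing the Gates

**Lemma 7.** *Suppose that $d\ge CL^2$ and that $2^H,S,V\le\exp(O(L))$. Put*
$$Q_0=\lceil gV^2/30\rceil,\qquad Q_1=c\min\{Q_0K^m,\ S^2/K^2\}.$$
*Over the random instance, an algorithm making $Q\le\frac M2\max\{Q_0,Q_1\}$ queries outputs a point with $r_N\le3/4$ with probability at most $1/4$. The instance is regular with probability at least $0.99$.*

*Proof.* The last claim follows from $\Pr(\|u_{p,b}\|>2)\le\exp(-d_1/2)$ and a union bound. For the first, fix the algorithm's internal randomness and consider the following simulation.

**Simulation.** Charge a query to gate $p$ if $|s-\tau_p|<2q$, and reveal $b_p+\zeta_p$ for its sample. Also charge it to cell $(p,b)$ if $|s-\tau_p|<2$ and $\|a-b\|<1/2$. In that case reveal $\langle u_{p,b}+\zeta_{p,b},\Pi(w)\rangle$ for the value oracle, or the whole vector $u_{p,b}+\zeta_{p,b}$ for the gradient oracle.

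At the $Q_0$-th charge to a cell, and before answering, *open* the cell by revealing $u_{p,b}$ and whether $b=b_p$. Gate $p$ is *passed* once $(p,b_p)$ is open. If $p$ is the first gate not yet passed, the keys with index greater than $t_p$ are *hidden*. Reveal all other keys.

Answer using (12), with $\psi_t$ replaced by zero for hidden keys and $\Gamma_{t_p}$ replaced by zero for gates not yet passed. The answer depends only on revealed data. Indeed, for a hidden key $t$, the function $\chi_t$ is multiplied by $\psi_{t+1}$ or by $\Gamma_{t-1}\psi_{t-1}$, and both have been replaced by zero.

Call a query or output *bad* if, when it is chosen, either $r_t\le3/4$ for a hidden key, or $\|w-u_{p,b_p}\|<1/2$ for a gate not yet passed. The real and simulated answers agree before the first bad query.

**Bad points are unlikely.** A hidden key is independent of the simulated history. The condition $r_t\le3/4$ forces its cosine with $v_{(t)}$ to be at least $\sqrt7/4$. By the spherical cap bound, this has probability at most $\exp(-d_0/5)$.

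Next condition on the history and on all $b_p$. For an unopened cell, at most $d_1V^2/10$ linear functionals have been observed, under either oracle. Let $W_\xi$ be the orthogonal projection onto the directions observed with sample $\xi$. Each direction is determined by earlier observations, so successive Gaussian conditioning shows that $u_{p,b}$ is conditionally Gaussian with covariance
$$\Lambda=\frac1{d_1}\Big(I+V^{-2}\sum_\xi W_\xi\Big)^{-1}.$$
We have $\Lambda\preceq I/d_1$, and the arithmetic–harmonic mean inequality gives $\operatorname{tr}\Lambda\ge10/11$. For fixed $w$, the distance $\|w-u_{p,b}\|$ thus has second moment at least $10/11$ and variance at most $1/d_1$. Its mean is at least $0.9$. By Gaussian concentration, it is less than $1/2$ with probability at most $\exp(-d_1/20)$.

A union bound over queries, the output, keys and gates shows that a bad point occurs with probability at most $1/20$.

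**Passing all gates is expensive.** It always takes at least $MQ_0$ queries. We may therefore assume $Q\le MQ_1/2$. Call a gate *cheap* if it is passed within its first $Q_1$ charges.

Fix $p$ and condition on all randomness except $b_p$ and the vectors $\zeta_p$ in the samples. Until gate $p$ is passed, the simulation depends on these only through independent observations $Y_1,Y_2,\ldots\sim N(b_p,S^2I)$. Each charge reveals at most one new observation.

Run the simulation with every opening at gate $p$ declared unsuccessful. The cells opened within its first $Q_1$ charges form a set $\mathcal O(Y_1,\dots,Y_{\lfloor Q_1\rfloor})$ of size at most $Q_1/Q_0$. The gate is cheap only if $b_p\in\mathcal O$.

Replacing the observations by draws from $N(0,S^2I)$ makes $\mathcal O$ independent of $b_p$. By Pinsker's inequality and $\|b_p\|^2\le mK^2$,
$$\Pr(\text{gate }p\text{ is cheap})\le\frac{Q_1}{Q_0K^m}+\sqrt{\frac{Q_1mK^2}{4S^2}}\le\frac1{10}.$$
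Passing all gates with $MQ_1/2$ queries requires at least $M/2$ cheap gates. By Markov's inequality, this has probability at most $1/5$.

If some gate is not passed, key $N$ is hidden, and an output with $r_N\le3/4$ is bad. The total probability is at most $1/5+1/20$. ∎

### D.4 Choice of Parameters

Take $A=CL^2$ and use the rescaled losses
$$x\longmapsto\frac{A^3\epsilon^2}{\ell}\,F_i\Big(\frac{\ell x}{A^2\epsilon};\xi\Big).$$
In the units of (12), the smoothness parameter is $A$ and the accuracy is $1/A$. The permitted gap, gradient bound and value noise are
$$\Delta'=T/A^3,\qquad G'=\frac G{A\epsilon},\qquad\sigma'=\frac{\sigma\ell}{A^3\epsilon^2}.$$
Choose $2^H\asymp c\Delta'/L$, so that $1/A\le\alpha\varsigma$.

An $\epsilon$-stationary point lies, in these units, within $1/(2A^2)$ of a point with a subgradient of norm at most $1/A$. On a regular instance, Lemma 6 then gives $r_N\le3/4$. Suppose the bounds in (13), and in (14) for part (b), are within the permitted values. Since $0.99\cdot\frac23>\frac14$, Lemma 7 yields
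$$Q>\frac{2^H}{2q}\max\{Q_0,Q_1\}.\tag{15}$$

**The term $\sigma^2\ell^2/\epsilon^4$, in both parts.** This uses a simpler instance. Let $F_1=2\epsilon(x_1-\vartheta)+\zeta$ and $F_2=\dots=F_n=-F_1$, where $\zeta\sim N(0,\sigma^2)$ and $\vartheta=\pm\epsilon/\ell$. Assumptions 1–4 hold. A point is $\epsilon$-stationary only if $|x_1-\vartheta|\le\epsilon/(2\ell)$, so the output identifies $\vartheta$. Each sample provides one draw from $N(-2\epsilon\vartheta,\sigma^2)$. Pinsker's inequality gives $Q=\Omega(\sigma^2\ell^2/\epsilon^4)$.

**Part (a).** The hypotheses give $\sigma'\ge G'\ge CL^2$. Put $V=cG'$. With $q=K=1$ and $S=0$, inequality (15) gives the first term of $\mathcal Q_1$.

For the middle term we may assume $m\ge2$, since otherwise the first term dominates it. Take $S=c\sigma'$, and let $q$ be a power of two with $q\asymp\sigma'/G'=\tilde\Theta(D)$.

If $q^2<g$, the first term dominates the middle one up to logarithms. If $q^2\ge g$ and $q\ge2^H$, the last term does. In the remaining case, take $K=\lceil(q^2/g)^{1/(m+2)}\rceil\le q$. The bounds in (13) are within the permitted values, and (15) gives
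$$Q=\Omega\big(2^HV^2g^{\frac2{m+2}}q^{\frac{m-2}{m+2}}\big).$$
This is the middle term of $\mathcal Q_1$, up to logarithms.

**Part (b).** For the term $g\epsilon^{-3}$, rescale as above with $\ell\epsilon/G$ in place of $\ell$. Then $2^H$, $G'$ and $\sigma'$ are all $\tilde\Theta(1/\epsilon)$. The smoothness parameter becomes $AG/\epsilon$. A stationary point is now even closer to its proximal point, so (15) remains valid. Take $q=K=1$, $S=0$ and $V=c\min\{G',\sigma'\}$. Both (13) and (14) are within the permitted values, and $Q=\tilde\Omega(g\epsilon^{-3})$.

For the last term of $\mathcal Q_2$, return to the original rescaling. Take $V=1$, $S=c\sigma'$, and the smallest power of two
$$q\ge\sigma'/G'+\sqrt{\sigma'}.$$
Then $q=\tilde\Theta(1/\epsilon)$ and $q<2^H$. Again (13) and (14) are within the permitted values.

If $m=1$ or $g>S^2$, the term $g\epsilon^{-3}$ already dominates the last term. Otherwise take $K=\lceil(S^2/g)^{1/(m+2)}\rceil\le q$. Since $Q_0\asymp g$, inequality (15) gives
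$$Q=\Omega\Big(\frac{2^H}q\,g^{\frac2{m+2}}S^{\frac{2m}{m+2}}\Big)=\tilde\Omega\big(g^{\frac2{n+1}}\epsilon^{-5+\frac8{n+1}}\big).$$

In each part, $Q$ is at least every one of the three terms up to logarithmic factors, and hence at least their sum up to such factors. ∎
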